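# A branching Nyström algorithm for single-pass Tucker approximation with optimal sketch size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multilinear Nyström method compresses a tensor of order $d$ in one pass using mode products, but it pays a factor exponential in $d$, either in the size of its sketch or in its error. We remove this factor by placing the test vectors on a tree instead of a Cartesian grid. Let $D$ be the number of entries of the target core. For every $\gamma>1$, a core sketch of $\gamma D$ numbers gives a squared error within a factor $\gamma/(\gamma-1)+o(1)$ of the HOSVD bound, uniformly in $d$. We prove that no linear sketch of this size attains a smaller constant, however it is decoded. The sketch is applied and decoded mode by mode, so the arithmetic cost has no exponential overhead either. The same construction solves Kronecker least squares problems in time nearly linear in the number of unknowns.

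## 1. Introduction

The Tucker format represents a tensor $\mathcal A\in\mathbb R^{n_1\times\dots\times n_d}$ by factor matrices with $r_1,\dots,r_d$ columns and a core with $D=r_1\cdots r_d$ entries. The usual benchmark for its accuracy is the error bound of the higher-order SVD (HOSVD) [10],
$$
\operatorname{tail}(\mathcal A)^2=\sum_{k=1}^d\sum_{j>r_k}\sigma_j(\mathcal A_k)^2,
$$
where $\mathcal A_k$ is the mode-$k$ matricization. This quantity is at most $d$ times the squared error of the best approximation.

When $\mathcal A$ arrives as a stream or as a long sum, one would like to keep only a small linear sketch of it. For matrices this is done by the generalized Nyström method [7, 21]. Its tensor version is the multilinear Nyström method (MLN) of Bucci and Robol [4], which is related to a formula of Caiafa and Cichocki [5] and mathematically equivalent to the algorithm of Sun, Guo, Luo, Tropp and Udell [24]. MLN obtains the factors from products $\mathcal A_kX_k$, and the core from a Kronecker sketch with $r_k+\ell_k$ test vectors in mode $k$.

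The error bound in [4] grows exponentially with $d$. The bound in [24] does not, but it requires $\ell_k>r_k$, so the sketch is more than $2^d$ times larger than the core. Section 3 shows that this tradeoff is a property of the method itself. For example, if $d=4$ and the sketch is twice as large as the core, estimating the core can multiply the mean squared error by about $780$. The variants in [3, 16] also use a Kronecker core sketch.

An unstructured Gaussian sketch does much better [13], but applying it to a dense tensor costs $D\prod_kn_k$ operations. The structured embeddings of [1, 6, 18] are cheap on tensors of very low rank, whereas here the sketch must be multiplied by a full core with about as many entries as the sketch has rows. The question is therefore how small a single-pass sketch can be, and whether that size is compatible with the cost of mode products.

We answer both parts with a method that we call *branching Nyström* (BN). Each test vector in one mode receives its own independent test vectors in the next mode. With a core sketch of $\gamma D$ numbers, BN returns a tensor of the prescribed multilinear rank such that, with high probability,
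$$
\|\mathcal A-\widehat{\mathcal A}\|_F^2\le\Big(\frac{\gamma}{\gamma-1}+o(1)\Big)\operatorname{tail}(\mathcal A)^2
$$
as $D\to\infty$, uniformly in the order (Theorem 5.7). In the example above, $780$ becomes $2$. Up to a factor $D^{o(1)}$, sketching costs $r=\max_k r_k$ operations per entry of $\mathcal A$, and recovering the core costs $r^2D$ operations.

No linear sketch attains a smaller constant, provided that one mode has a large rank and a much larger size (Theorem 5.9). Hence, when the core dominates the storage, the sketch size needed for a constant $\alpha>1$ is asymptotically $\frac{\alpha}{\alpha-1}D$.

We also give a nonasymptotic version of BN (Theorem 5.3). Applied to Kronecker least squares [12], it takes $O(d^2D^{1+1/d}(\log D+1/\varepsilon))$ operations for factors of equal width, after they have been orthogonalized (Theorem 6.1). The best earlier bound we know of without an exponential factor in $d$ is that of Fahrbach, Fu and Ghadiri [14], which is at least of order $D^{3/2}$.

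## 2. Preliminary concepts and notation

We identify $\mathcal A$ with a vector $a$, so that $\mathcal A\times_{k=1}^dM_k$ corresponds to $(M_1\otimes\dots\otimes M_d)a$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $C$ denotes a sufficiently large absolute constant. Except in Section 6, we assume $d\ge2$ and $1\le r_k\le n_k-2$. We write
$$
N=\prod_kn_k,\qquad D=\prod_kr_k,\qquad D_+=\prod_k(r_k+2),\qquad r=\max_kr_k .
$$

A *linear sketch of size $m$* is a random linear map $\mathbb R^N\to\mathbb R^m$ drawn independently of $\mathcal A$. As in [24], the size counts the numbers recorded about $\mathcal A$, and not the random numbers that define the map. Arithmetic is exact.

For matrices $U_k$ with orthonormal columns, we have the standard inequality [10]
$$
\|\mathcal A-\mathcal A\times_{k=1}^dU_kU_k^T\|_F^2\le\sum_k\|(I-U_kU_k^T)\mathcal A_k\|_F^2. \tag{2.1}
$$
If $G\in\mathbb R^{s\times p}$ is standard Gaussian and $s\ge p+2$, then [9, 15]
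$$
\mathbb E\|G^\dagger\|_F^2=\frac p{s-p-1},\qquad \mathbb P\{\sigma_{\min}(G)\le\sqrt s-\sqrt p-u\}\le \exp(-u^2/2). \tag{2.2}
$$
For every $s\ge1$ and every fixed $F$, a direct computation gives
$$
\mathbb E\|GF\|_F^4\le s(s+2)\|F\|_F^4. \tag{2.3}
$$

We use two further published results.

**Theorem 2.1** (Oliveira [22]). *Let $x_1,\dots,x_q\in\mathbb R^p$ be independent copies of a vector $x$ with $\mathbb Exx^T=I$ and $\mathbb E(u^Tx)^4\le h\|u\|^4$ for all $u$. If $q\ge Ch(p+\log(2/\delta))/\varepsilon^2$, then $q^{-1}\sum_jx_jx_j^T\succeq(1-\varepsilon)I$ with probability at least $1-\delta$.*

**Theorem 2.2** (Bandeira, Boedihardjo and van Handel [2]). *Let $X=A_0+\sum_ig_iA_i$, where the $A_i$ are symmetric $p\times p$ matrices, $p\ge2$, and the $g_i$ are independent standard Gaussians. Let $\sigma^2=\|\sum_{i\ge1}A_i^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. Put*
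$$X_{\rm free}=A_0\otimes1+\sum_iA_i\otimes(l_i+l_i^*),$$
*where the $l_i$ are the creation operators on the full Fock space, so that $l_i^*l_j=\delta_{ij}1$. With probability at least $1-1/p$, every eigenvalue of $X$ lies within $C(v\sigma)^{1/2}(\log p)^{3/4}$ of the spectrum of $X_{\rm free}$.*

This is the spectral inclusion theorem of [2], with deviation parameter $\sqrt{\log p}$.

## 3. The cost of oversampling in MLN

A single-pass method must sketch the tensor before it knows the factors. We isolate this difficulty as the *core problem*. A tensor $c\in\mathbb R^{t_1}\otimes\dots\otimes\mathbb R^{t_d}$ is sketched, where $t_k>r_k$. Afterwards we are given matrices $Z_k\in\mathbb R^{t_k\times r_k}$ with orthonormal columns, independent of the sketching map. With
$$
\Pi_k=Z_kZ_k^T,\qquad W=Z_1\otimes\dots\otimes Z_d,\qquad g_*=W^Tc,\qquad e=c-Wg_*,
$$
the task is to estimate $g_*$. Every estimate $g$ satisfies $\|c-Wg\|^2=\|e\|^2+\|g-g_*\|^2$.

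The following computation for the MLN estimate is essentially contained in [24].

**Lemma 3.1.** *Let $\Omega_k\in\mathbb R^{t_k\times(r_k+\ell_k)}$ be independent Gaussian matrices with $\ell_k\ge2$. Put $L_k=(\Omega_k^TZ_k)^\dagger\Omega_k^T$ and $\theta_k=r_k/(\ell_k-1)$. Then $g_0=(L_1\otimes\dots\otimes L_d)c$ satisfies*
$$
\mathbb E\|g_0-g_*\|^2\le\Theta\|e\|^2,\qquad \Theta=\max_{\emptyset\ne J\subseteq\{1,\dots,d\}}\prod_{k\in J}\theta_k,
$$
*with equality for some $e\ne0$. If some $\Omega_k$ is replaced by the identity, the same holds with $\theta_k=0$.*

*Proof.* Since $L_kZ_k=I$, we have $g_0-g_*=(\bigotimes_k L_k)e$. The matrices $\Omega_k^TZ_k$ and $\Omega_k^T(I-\Pi_k)$ are independent, so (2.2) gives $\mathbb EL_k^TL_k=\Pi_k+\theta_k(I-\Pi_k)$. On the orthogonal complement of the range of $W$, the Kronecker product of these matrices has the eigenvalues $\prod_{k\in J}\theta_k$, $J\neq\emptyset$. ∎

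The sketch is $\prod_k(1+\ell_k/r_k)$ times larger than the core, and the error factor is $1+\Theta\ge\prod_k\max(1,r_k/\ell_k)$. The product of these two overheads is at least $2^d$ for every choice of the $\ell_k$.

For large equal ranks and a sketch of size $\gamma D$ with $\gamma\le2^d$, equal oversampling gives $\Theta\approx(\gamma^{1/d}-1)^{-d}$. This is the source of the example in the introduction.

## 4. Branching Nyström

### 4.1. Branching sketches

Take a forest with $P$ roots at level $0$, in which every node at level $k-1$ has $s_k$ children. Level $k$ has $m_k=Ps_1\cdots s_k$ nodes, and there are $m=m_d$ leaves.

Attach to each node $v$ at level $k\ge1$ an independent random vector $y_v\in\mathbb R^{t_k}$. Its law depends only on $k$ and satisfies $\mathbb Ey_vy_v^T=I$. Unless stated otherwise, it is standard Gaussian. The *branching sketch* $S$ has one row for each leaf, namely
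$$
m^{-1/2}(y_{v_1}\otimes\dots\otimes y_{v_d})^T,
$$
where $v_1,\dots,v_d$ is the path to that leaf.

**Lemma 4.1.** *Once the vectors $z_v=Z_k^Ty_v$ are known, multiplication by $SW$ or its transpose costs $O(\sum_km_k\prod_{j\ge k}r_j)$ operations. If $Y_k\in\mathbb R^{n_k\times t_k}$ and $s_k,t_k\le n_k$, then the sketch of $\mathcal A\times_{k=1}^dY_k^T$ can be computed from $\mathcal A$ in $O(PN\sum_k(s_k+t_k))$ operations.*

*Proof.* Give the core to each root. Each node at level $k$ contracts the tensor of its parent with $z_v$ in mode $k$, at cost $O(\prod_{j\ge k}r_j)$. Reversing this computation applies the transpose.

For the second claim, each parent first applies $Y_k^T$ to its tensor, and its children then contract with $y_v$. The tensors at any one level have at most $PN$ entries in total. ∎

Two rows of a Kronecker sketch can share their vectors in any subset of the modes. Two rows of a branching sketch can share them only in an initial segment. As a result, the variance has $d$ terms instead of $2^d-1$.

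**Lemma 4.2.** *The matrix $H=S^TS$ has mean $I$. Moreover:*

*(a) If the vectors at level $k$ satisfy $\mathbb E[\|Z_k^Ty\|^2yy^T]\preceq\kappa_kI$, then for every $u$*
$$
\mathbb E\|W^T(H-I)u\|^2\le\nu\|u\|^2,\qquad \nu=\sum_{k=1}^d\frac{\kappa_1\cdots\kappa_k}{m_k}.
$$
*For Gaussian vectors one can take $\kappa_k=r_k+2$.*

*(b) For Gaussian vectors and $\|u\|=1$, we have $\operatorname{Var}(u^THu)\le\sum_{k=1}^d3^k/m_k$.*

*Proof.* The mean follows from independence along each path. Let $p_k$ be the fraction of ordered pairs of leaves that share exactly $k$ vectors. Then $p_0\le1$, and $p_k\le1/m_k$ for $k\ge1$.

With $K_k=\mathbb E[yy^T\Pi_kyy^T]\preceq\kappa_kI$, we have
$$
\mathbb E[HWW^TH]=\sum_{k=0}^dp_k\,K_1\otimes\dots\otimes K_k\otimes\Pi_{k+1}\otimes\dots\otimes\Pi_d\preceq WW^T+\nu I .
$$
Subtracting $WW^T$ proves (a). In the Gaussian case, $K_k=r_kI+2\Pi_k$.

For (b), condition on the $k$ vectors shared by two leaves. The product of their squared contractions with $u$ then has mean $\|u\times_{j=1}^ky_{v_j}^T\|^4$. Applying (2.3) with $s=1$ in each mode bounds its expectation by $3^k$. Hence $\mathbb E(u^THu)^2\le\sum_{k\ge0} p_k3^k$. ∎

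### 4.2. The algorithm

Given $0<\varepsilon<1$, set
$$
q_k=\lceil Cd^2r_k/\varepsilon^3\rceil,\qquad t_k=\min\{n_k,\lceil Cd^3r_k/\varepsilon^3\rceil\}.
$$
Let $Y_k\in\mathbb R^{n_k\times t_k}$ have independent $\mathcal N(0,1/t_k)$ entries, except that $Y_k=I$ when $t_k=n_k$.

Let $X_k$ have $q_k$ independent columns distributed as $x/\sqrt{q_k}$, where $x=S^T\xi$. Here $\xi$ is standard Gaussian, and $S$ is a branching sketch on the modes other than $k$, with one root and three children per node. Lemma 4.2(b) gives
$$
\mathbb Exx^T=I,\qquad \mathbb E(u^Tx)^4\le3d\|u\|^4. \tag{4.1}
$$
The traversal in Lemma 4.1 computes $\mathcal A_kx$ by contractions in $O(dN)$ operations.

> **Algorithm 4.1. Branching Nyström (BN)**
>
> **Input:** $\mathcal A$, multilinear rank $(r_1,\dots,r_d)$, tolerance $\varepsilon$.
>
> **Output:** Tucker approximant $\widehat{\mathcal A}$.
>
> 1. Record $\mathcal A_kX_k$ for every $k$. In the same pass, record a core sketch of $c=(\bigotimes_k Y_k^T)a$, without storing $c$.
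> 2. Let $U_k$ contain the $r_k$ leading left singular vectors of $\mathcal A_kX_k$.
> 3. Compute thin QR factorizations $Y_k^TU_k=Z_kR_k$.
> 4. Compute an estimate $\hat g$ of $g_*=W^Tc$ from the core sketch.
> 5. Return the Tucker tensor with core $\hat g$ and factors $U_kR_k^{-1}$.

We consider two versions of the core sketch and of step 4. Their parameters are specified in Section 5.

*Refinement.* Start from the MLN estimate $g_0$, with very little oversampling. Then repeat
$$
g\leftarrow g+(SW)^T(Sc-SWg), \tag{4.2}
$$
using an independent branching sketch $S$ at each step. All the vectors $Sc$ are recorded during the single pass. Correcting a residual with fresh samples is a known device in Monte Carlo approximation [19].

*Least squares.* Use one branching sketch, and let $\hat g$ minimize $\|SWg-Sc\|$.

## 5. Properties of BN

We first reduce the analysis to the core problem. We then treat the two versions of the algorithm and prove the lower bound.

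### 5.1. Accuracy of the factors

The next lemma is a one-sided form of the projection-cost argument of Cohen, Elder, Musco, Musco and Persu [8].

**Lemma 5.1.** *Let $X$ have $q$ independent columns $x/\sqrt q$, with $x$ as in Theorem 2.1. Let $U$ contain the $\rho$ leading left singular vectors of $AX$, and let $\tau$ be the Frobenius distance from $A$ to the matrices of rank at most $\rho$. If $0<\varepsilon,\delta<1$ and $q\ge Ch\rho/(\varepsilon^2\delta)$, then*
$$\|(I-UU^T)A\|_F^2\le(1+\varepsilon)\tau^2$$
*with probability at least $1-\delta$.*

*Proof.* Write $A=AVV^T+T$, where $V$ contains the leading right singular vectors, at most $\rho$ of them, and $\|T\|_F=\tau$. Put $\Delta=XX^T-I$ and $\eta=\varepsilon/12$.

For fixed $F$ and $G$, independence and the Cauchy–Schwarz inequality give
$$
\mathbb E\|F\Delta G^T\|_F^2\le q^{-1}\mathbb E\|Fx\|^2\|Gx\|^2\le\frac hq\|F\|_F^2\|G\|_F^2 .
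$$
Similarly, $\mathbb E(\operatorname{tr}T\Delta T^T)^2\le h\tau^4/q$. By Theorem 2.1 and Markov's inequality, the following hold together with probability at least $1-\delta$:
$$
V^T\Delta V\succeq-\eta I,\quad \|T\Delta V\|_F\le\eta\tau,\quad \|T\Delta T^T\|_F\le\frac{\eta\tau^2}{\sqrt\rho},\quad |\operatorname{tr}T\Delta T^T|\le\eta\tau^2 .
$$

Let $Q=I-UU^T$ and $E=\|QA\|_F\ge\tau$. Expanding $A=AVV^T+T$ gives
$$
\|QAX\|_F^2-E^2=\operatorname{tr}(QA\Delta A^T)\ge-\eta E^2-2\eta E\tau-2\eta\tau^2\ge-5\eta E^2 .
$$
By the Eckart–Young theorem, $\|QAX\|_F^2\le\|TX\|_F^2\le(1+\eta)\tau^2$. Thus $E^2\le\frac{1+\eta}{1-5\eta}\tau^2\le(1+\varepsilon)\tau^2$. ∎

**Lemma 5.2.** *With probability at least $1-\varepsilon$ over the matrices $X_k$ and $Y_k$, the following holds. Whenever $\|\hat g-g_*\|^2\le\omega\|e\|^2$, the output of Algorithm 4.1 satisfies*
$$
\|\mathcal A-\widehat{\mathcal A}\|_F^2\le(1+\varepsilon)(1+\omega)\operatorname{tail}(\mathcal A)^2 .
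$$

*Proof.* Let $U$, $Y$ and $R$ be the Kronecker products of the $U_k$, $Y_k$ and $R_k$. Put $a_\perp=a-UU^Ta$, and let $\eta$ be a small absolute multiple of $\varepsilon$. Each of the following statements fails with probability at most $\varepsilon/4$. For the last three we condition on the $X_k$.

1. $\|a_\perp\|^2\le(1+\eta)\operatorname{tail}(\mathcal A)^2$. This follows from (2.1), (4.1) and Lemma 5.1 with $\delta=\varepsilon/(4d)$.
2. $\|Y^Ta_\perp\|\le(1+\eta)\|a_\perp\|$. The squared norm has mean $\|a_\perp\|^2$. By (2.3), its relative variance is at most $\prod(1+2/t_k)-1$, where the product runs over the Gaussian $Y_k$. Apply Chebyshev's inequality.
3. $\|R^{-1}\|\le1+\eta$. By (2.2), all the $R_k$ have smallest singular value at least $1-\eta/(2d)$.
4. $\|R^{-1}g_*-U^Ta\|\le\eta\|a_\perp\|$. Since $R_k^{-1}Z_k^T=(Y_k^TU_k)^\dagger$, the vector $R^{-1}g_*$ is the MLN estimate of $U^Ta$. Apply Markov's inequality and Lemma 3.1, with $\theta_k=r_k/(t_k-r_k-1)$ or $\theta_k=0$.

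The vector $Y^TUU^Ta$ lies in the range of $W$, so $\|e\|\le\|Y^Ta_\perp\|$. Therefore
$$
\|\mathcal A-\widehat{\mathcal A}\|_F^2=\|a_\perp\|^2+\|R^{-1}\hat g-U^Ta\|^2\le\Big[1+\big(\eta+(1+\eta)^2\sqrt\omega\big)^2\Big]\|a_\perp\|^2 .
$$
Since $2\sqrt\omega\le1+\omega$, the bracket is at most $(1+O(\eta))(1+\omega)$. ∎

### 5.2. Accuracy of BN with refinement

Compute $g_0$ with $\ell_k=1+\lceil r_k/d\rceil$. In all refinement steps take $s_k=r_k+2$. Perform $\lceil d\log_2d\rceil$ steps with $P=2d$, followed by one step with $P=\lceil3d/\varepsilon\rceil$.

**Theorem 5.3.** *BN with refinement has sketch size*
$$
O\Big((d^2\log d+d/\varepsilon)\,D_++d^2\varepsilon^{-3}\sum_kn_kr_k\Big).
$$
*With probability at least $1-\varepsilon$ over the $X_k$ and $Y_k$, the expectation over the core sketch satisfies*
$$\mathbb E\|\mathcal A-\widehat{\mathcal A}\|_F^2\le(1+\varepsilon)^2\operatorname{tail}(\mathcal A)^2.$$
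*Up to factors polynomial in $d/\varepsilon$, sketching costs $rN$ operations and recovery costs $r^2D_++\sum_kn_kr_k^2$ operations.*

*Proof.* We have $r_k+\ell_k\le(1+1/d)(r_k+2)$ and $\theta_k\le d$. So the initial sketch has fewer than $3D_+$ entries, and Lemma 3.1 gives $\mathbb E\|g_0-g_*\|^2\le d^d\|e\|^2$.

If $g'$ is obtained from $g$ by (4.2), then $g'-g_*=W^T(H-I)(c-Wg)$. Lemma 4.2(a) holds with $\nu=d/P$. Since $S$ is independent of $g$,
$$
\mathbb E\|g'-g_*\|^2\le\frac dP\big(\|e\|^2+\mathbb E\|g-g_*\|^2\big). \tag{5.1}
$$
The steps with $P=2d$ reduce the mean squared error to at most $2\|e\|^2$. The last step reduces it to at most $\varepsilon\|e\|^2$. The bound in Lemma 5.2 is affine in $\omega$, so we may take expectations in it.

A sketch with $P$ roots has $PD_+$ rows, which gives the size. Forming the vectors $z_v$ costs $O(\sum_km_kt_kr_k)$. The remaining costs are those of Lemma 4.1, of the products $\mathcal A_kX_k$, and of steps 2, 3 and 5. ∎

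Every entry of this core sketch is a contraction of $\mathcal A$ with one vector per mode. Also $D_+\le D\exp(2\sum_k1/r_k)$, so the overhead is polynomial in $d$ as soon as all ranks are at least $d$.

### 5.3. Accuracy of BN with least squares

Conditionally on the earlier levels, each level of a branching sketch produces a Gaussian matrix with independent rows. We need two lemmas about such matrices. In both, the vectors $x_j\sim\mathcal N(0,C_j)$ in $\mathbb R^p$ are independent, and
$$
M=\frac1m\sum_{j=1}^mx_jx_j^T,\qquad \bar C=\frac1m\sum_jC_j,\qquad a=\max_j\frac{\operatorname{tr}C_j}m,\qquad b=\max_j\frac{\|C_j\|}m .
$$
The first is a standard consequence of Theorem 2.2.

**Lemma 5.4.** *Let $\Delta=C(b\max\{a,\|\bar C\|\})^{1/4}\log^{3/4}(m+p)$. With probability at least $1-1/m$, every eigenvalue $\lambda$ of $M$ satisfies*
$$
\lambda_{\min}(\bar C)^{1/2}-\sqrt a-\Delta\le\sqrt\lambda\le\|\bar C\|^{1/2}+\sqrt a+\Delta .
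$$

*Proof.* Write the matrix with rows $x_j^T/\sqrt m$ as $X=\sum_ig_iB_i$. Its free counterpart is $X_f=J+K$, where $J=\sum_i B_i\otimes l_i$ and $K=\sum_i B_i\otimes l_i^*$. We have $J^*J=\bar C\otimes1$ and $\|KK^*\|=a$. Thus $s_-^2\preceq X_f^*X_f\preceq s_+^2$, where
$$s_-=\max\{0,\lambda_{\min}(\bar C)^{1/2}-\sqrt a\},\qquad s_+=\|\bar C\|^{1/2}+\sqrt a.$$

Put $\eta=\Delta/2$ and apply Theorem 2.2 to
$$
\begin{pmatrix}\eta I&X\\X^T&-\eta I\end{pmatrix}.
$$
Here $\sigma^2=\max\{a,\|\bar C\|\}$ and $v^2\le2b$, so the distance in that theorem is at most $\eta$.

The free model has norm at most $s_++\eta$. For $z<\eta$, the Schur complement of the upper left block of the free model minus $z$ is
$$-(X_f^*X_f+\eta^2-z^2)/(\eta-z).$$
So the free model has no spectrum in $(-\sqrt{\eta^2+s_-^2},\,\eta)$.

The random matrix has the eigenvalue $-\sqrt{\eta^2+\lambda}$, which is at distance at least $2\eta$ from $[\eta,\infty)$. It must therefore lie within $\eta$ of the negative part of the free spectrum. This gives $s_--2\eta\le\sqrt\lambda\le s_++2\eta$. ∎

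The second lemma uses the classical resolvent approach to the Marchenko–Pastur law [23]. We give the proof because our covariances are singular and have unbounded norms.

**Lemma 5.5.** *Fix $\gamma>1$ and let $m\to\infty$. Suppose that*
$$\|\bar C-I\|\to0,\qquad \max_j|\operatorname{tr}C_j/m-1/\gamma|\to0,\qquad b\log^3m\to0.$$
*Then, with probability tending to one, the spectrum of $M$ lies within $o(1)$ of $[(1-\gamma^{-1/2})^2,(1+\gamma^{-1/2})^2]$. For any deterministic unit vectors $u$,*
$$
\frac{u^TM^{-2}u}{(u^TM^{-1}u)^2}\to\frac\gamma{\gamma-1}\quad\text{in probability}.
$$

*Proof.* Taking the trace of $\bar C$ shows that $p/m\to1/\gamma$, so the first claim follows from Lemma 5.4.

Fix $\eta>0$. Put $B=(M+\eta I)^{-1}$, and let $B_j$ be the same resolvent with the $j$th term of $M$ removed. For unit $u$,
$$
\|Bx_j\|^2\le m/\eta,\qquad \sum_j(x_j^TBu)^2\le m/\eta. \tag{5.2}
$$

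*Concentration.* The gradient of $u^TBu$ with respect to $x_j$ is $-\frac2m(x_j^TBu)Bu$. The Gaussian Poincaré inequality and (5.2) give
$$
\operatorname{Var}(u^TBu)\le4b/\eta^3. \tag{5.3}
$$
Let $\xi_j=x_j^TB_jx_j/m$ and $\mu_j=\operatorname{tr}(C_j\,\mathbb EB)/m$. Given $B_j$, the variable $\xi_j$ has mean $\operatorname{tr}(C_jB_j)/m$ and variance at most $2ab/\eta^2$.

Replacing $B_j$ by $B$ changes this mean by at most $b/\eta$, because $B_j-B$ has rank one and norm at most $1/\eta$. Applying (5.3) to the eigenvectors of $C_j$ shows that $\operatorname{tr}(C_jB)/m$ has variance at most $4a^2b/\eta^3$. Consequently the variables $\zeta_j=(1+\xi_j)^{-1}-(1+\mu_j)^{-1}$ satisfy $\max_j\mathbb E\zeta_j^2\to0$.

*The mean resolvent.* Gaussian integration by parts, together with the identity $1-x_j^TBx_j/m=(1+\xi_j)^{-1}$, gives
$$
I-\eta\,\mathbb EB=\mathbb E[MB]=\frac1m\sum_jC_j\,\mathbb E\frac B{1+\xi_j}-\frac1{m^2}\sum_j\mathbb E[C_jBx_jx_j^TB].
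$$
By Cauchy–Schwarz, (5.2) and $\sum_j\|C_ju\|^2\le bm^2\|\bar C\|$, the last term has norm at most $(b\|\bar C\|)^{1/2}/\eta$. Also, for unit $u$ and $u'$,
$$
\Big|\frac1m\sum_j\mathbb E[\zeta_ju^TC_jBu']\Big|\le\Big(\frac1m\sum_j\mathbb E\zeta_j^2\,u^TC_ju\Big)^{1/2}\big(\mathbb E\,u'^TB\bar CBu'\big)^{1/2}=o(1).
$$
Hence, in spectral norm,
$$
\mathbb EB=\Big(\eta I+\frac1m\sum_j\frac{C_j}{1+\mu_j}\Big)^{-1}+o(1). \tag{5.4}
$$

Let $\beta_-\le\beta_+$ be the extreme eigenvalues of $\mathbb EB$. Then $\beta_-/\gamma-o(1)\le\mu_j\le\beta_+/\gamma+o(1)$. With
$$f(\beta)=\eta\beta+\frac{\beta}{1+\beta/\gamma},$$
equation (5.4) gives $f(\beta_+)\le1+o(1)$ and $f(\beta_-)\ge1-o(1)$. Since $f'\ge\eta$, both $\beta_\pm$ converge to the unique positive solution $\beta(\eta)$ of $f(\beta)=1$. By (5.3), $\varphi(\eta):=u^TBu\to\beta(\eta)$ in probability.

*Removing the regularization.* The function $\beta(\eta)$ is smooth at $0$, and its defining equation gives
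$$\beta(0)=\frac{\gamma}{\gamma-1},\qquad \beta'(0)=-\beta(0)^3.$$
By the first claim, with probability tending to one, $\varphi'$ and $\varphi''$ are bounded on $[0,\infty)$ by a constant depending only on $\gamma$. On this event,
$$\varphi(0)=\varphi(\eta)+O(\eta),\qquad \varphi'(0)=\frac{\varphi(2\eta)-\varphi(\eta)}{\eta}+O(\eta).$$
Letting $m\to\infty$ and then $\eta\to0$ gives $u^TM^{-1}u\to\beta(0)$ and $u^TM^{-2}u\to\beta(0)^3$. ∎

We now choose the forest. With $L=\log D$, set
$$
P=\lceil L^3\rceil,\qquad s_k=r_k\quad(k<d),\qquad s_d=\lfloor\gamma r_d/P\rfloor. \tag{5.5}
$$
The inner levels are oversampled by the factor $P$, but only the leaves are recorded, and there are at most $\gamma D$ of them.

**Lemma 5.6.** *Consider any sequence of core problems, of any orders $d\ge1$, with $D\to\infty$ and $\min_kr_k\ge L^4$. Use the sketch (5.5). With probability tending to one, the condition number of $SW$ is at most $\frac{\sqrt\gamma+1}{\sqrt\gamma-1}+o(1)$, and the least squares solution satisfies*
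$$
\|\hat g-g_*\|^2=\Big(\frac1{\gamma-1}+o(1)\Big)\|e\|^2 .
$$

*Proof.* The hypothesis implies $d=o(L)$ and $m/D\to\gamma$. We may assume $\|e\|=1$. If $e=0$, the error vanishes whenever $SW$ has full rank, and we obtain the conditioning by using any unit vector orthogonal to the range of $W$ in place of $e$.

*Inner levels.* Put $D_k=r_1\cdots r_k$. For a node $v$ at level $k$, let $w_v=z_{v_1}\otimes\dots\otimes z_{v_k}$ be the product along its path. Let $M_k=m_k^{-1}\sum_vw_vw_v^T$, with $w_v=1$ at the roots and $M_0=1$.

The $z_v$ are standard Gaussian, and there are at most $D^2$ of them. By concentration of the Gaussian norm, with probability tending to one they all satisfy $\|z_v\|^2=(1+O(L^{-3/2}))r_k$. In that case $\|w_v\|^2=(1+o(1))D_k$ uniformly.

Fix $k<d$ and condition on the levels before $k$. Assume that these levels satisfy the norm estimates and that $\|M_{k-1}\|\le2$. The vectors $w_v$ at level $k$ are independent Gaussians with covariances $w_{v'}w_{v'}^T\otimes I$, where $v'$ is the parent of $v$. Lemma 5.4 applies with
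$$\bar C=M_{k-1}\otimes I,\qquad a=O(L^{-3}),\qquad b=O(L^{-7}).$$
So the extreme eigenvalues of $M_k^{1/2}$ lie at most $O(1/L)$ outside the interval spanned by those of $M_{k-1}^{1/2}$, except with probability $1/P$. Since $d=o(L)$, induction gives $\|M_{d-1}-I\|=o(1)$ with probability tending to one.

*Last level.* Let $\widetilde W=[W,\ e]$, and let $x_j^T$ be the rows of $\sqrt m\,S\widetilde W$. For a node $v$ at level $d-1$, let $f_v\in\mathbb R^{t_d}$ be the contraction of $e$ with the vectors on its path. A leaf $j$ with parent $v$ has
$$
x_j=\begin{pmatrix}w_v\otimes Z_d^T\\ f_v^T\end{pmatrix}y_j .
$$
Conditionally on the inner levels, the $x_j$ are independent Gaussians. Their covariances satisfy
$$\operatorname{tr}C_j=r_d\|w_v\|^2+\|f_v\|^2,\qquad \|C_j\|\le\|w_v\|^2+\|f_v\|^2.$$

By (2.3), $\mathbb E\|f_v\|^4\le3^d=D^{o(1)}$. There are at most $D$ nodes at level $d-1$, so $\max_v\|f_v\|^2\le D^{3/4}$ with probability tending to one. Hence $\operatorname{tr}C_j/m\to1/\gamma$ uniformly, and $b=O(L^{-4})$.

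Next, $\bar C=\widetilde W^T(H'\otimes I)\widetilde W$, where $H'$ is the matrix $S^TS$ of the forest truncated at level $d-1$. Its leading block is $M_{d-1}\otimes I$. Apply Lemma 4.2 to the slices of $e$ along mode $d$. Part (a) shows that the off-diagonal block has mean squared norm $O(d/P)$. Part (b) shows that the last diagonal entry has mean $1$ and variance $O(d/P)$. Thus $\|\bar C-I\|\to0$ in probability.

Lemma 5.5 therefore applies, conditionally, to $M=\widetilde W^TH\widetilde W$. It gives the conditioning, because $W^THW$ is a principal submatrix of $M$.

Finally, $\hat g-g_*=(W^THW)^{-1}W^THe$. If $u$ is the last coordinate vector, then block inversion shows that $M^{-1}u$ is a multiple of $(g_*-\hat g,\,1)$. Hence
$$
1+\|\hat g-g_*\|^2=\frac{u^TM^{-2}u}{(u^TM^{-1}u)^2}\to\frac\gamma{\gamma-1}. \qquad ∎
$$

Small ranks are handled by merging modes in the core problem. Each mode with $r_k\ge L^4$ forms a group by itself. Collect the other modes one at a time, and close a group as soon as the product of its ranks reaches $L^4$. Attach any leftover modes to one of the existing groups.

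We treat each group as a single mode, whose basis is the Kronecker product of its $Z_k$, and then use (5.5). Up to a permutation of coordinates, merging does not change $W$, $g_*$ or $e$.

**Theorem 5.7** (Main accuracy bound). *Let $\gamma>1$ and $0<\varepsilon<1$. There is $D_0=D_0(\gamma,\varepsilon)$ such that the following holds for all orders, all sizes, and all ranks $r_k\ge2$ with $D\ge D_0$. BN with least squares has sketch size at most*
$$
\gamma D+Cd^2\varepsilon^{-3}\sum_kn_kr_k .
$$
*For every $\mathcal A$, its output has multilinear rank at most $(r_1,\dots,r_d)$ and satisfies, with probability at least $1-2\varepsilon$,*
$$
\|\mathcal A-\widehat{\mathcal A}\|_F^2\le(1+\varepsilon)^2\,\frac\gamma{\gamma-1}\,\operatorname{tail}(\mathcal A)^2 .
$$
*Sketching costs $\Lambda rN$ operations. Recovery costs $\Lambda(r^2D+\sum_kn_kr_k^2)$ operations, plus $\Lambda rD$ for each bit of relative accuracy in the least squares solution. Here*
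$$\Lambda=\exp\big(O_{\gamma,\varepsilon}((\log\log D)^2)\big)=D^{o(1)}.$$
*If $\min_kr_k\ge\log^4D$, then $\Lambda$ is polynomial in $\log D$, and every entry of the core sketch is a contraction of $\mathcal A$ with one vector per mode.*

*Proof.* Condition on the $X_k$ and $Y_k$. The merged core problem satisfies the hypothesis of Lemma 5.6. That lemma holds along every sequence of problems, so its conclusion is uniform. For $D\ge D_0$, with probability at least $1-\varepsilon$, the condition number of $SW$ is bounded in terms of $\gamma$ and we may take $1+\omega=(1+\varepsilon)\gamma/(\gamma-1)$ in Lemma 5.2. This proves the error bound. The sketch size is $m+\sum_kn_kq_k$.

Since $r_k\ge2$, we have $d=O(L)$, and each group contains $O(\log L)$ modes. Each merged rank is at most $rL^{12}$. Since $t_k=O_\varepsilon(L^3r_k)$, each merged size is at most $r\exp(O_\varepsilon((\log L)^2))$. Without merging, it is $O_\varepsilon(rL^3)$.

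The forest has $O_\gamma(LD)$ nodes, so forming all the $z_v$ costs $\Lambda r^2D$. By Lemma 4.1, sketching costs $\Lambda rN$, and multiplying by $SW$ or its transpose costs $\Lambda rD$. Because $SW$ is well conditioned, conjugate gradients on the normal equations needs $O_\gamma(1)$ iterations per bit. Steps 2, 3 and 5 cost $\Lambda\sum_kn_kr_k^2$. ∎

### 5.4. Optimality of BN

We now allow an arbitrary linear sketch and an arbitrary recovery rule, whose output need not have low rank. Lower bounds of the right order are known for matrices [7], and sharp bounds for sketch-and-solve least squares are given in [13].

To obtain the constant for general linear sketches, we need an inequality for matrices with independent blocks of columns. It is similar in spirit to Mourtada's leverage score argument for independent rows [20].

**Lemma 5.8.** *Let $X=[X_1,\dots,X_\rho]$ have independent, identically distributed blocks of size $m\times p$. Suppose that, with probability at least $1-\delta$, $X$ has full column rank and $\|X^\dagger\|_F^2\le T$. If $\delta>0$ and $w=(\rho-1)p/m-2\delta$ lies in $(0,1)$, then*
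$$
T\;\mathbb E\|X\|_F^2\ge\frac{m^2w^2}{1-w}.
$$

*Proof.* Let $\mathcal E$ be the event in the hypothesis. Let $Q_i$ project onto the orthogonal complement of the columns of all blocks other than $X_i$. Put $K=\mathbb EQ_i+\delta I$, which does not depend on $i$. Then
$$
\mathbb E[1_{\mathcal E}XX^\dagger]\succeq\mathbb E[1_{\mathcal E}(I-Q_1)]\succeq I-K,\qquad \operatorname{tr}K\le m(1-w).
$$
The function $(1-x)/\sqrt x$ is convex and decreasing on $(0,\infty)$. Hence
$$
\mathbb E[1_{\mathcal E}\operatorname{tr}(K^{-1/2}XX^\dagger)]\ge\operatorname{tr}\big(K^{-1/2}(I-K)\big)\ge\frac{mw}{\sqrt{1-w}}. \tag{5.6}
$$

On $\mathcal E$, the $i$th block row $L_i$ of $X^\dagger$ annihilates every $X_j$ with $j\neq i$, so $L_i=L_iQ_i$. The left side of (5.6) is therefore
$$
\mathbb E\Big[1_{\mathcal E}\sum_i\operatorname{tr}(L_iQ_iK^{-1/2}X_i)\Big]\le\sqrt T\Big(\sum_i\mathbb E\|Q_iK^{-1/2}X_i\|_F^2\Big)^{1/2}.
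$$
Finally, $Q_i$ is independent of $X_i$ and $\mathbb EQ_i\preceq K$. So the $i$th term of the last sum is at most $\mathbb E\|X_i\|_F^2$. ∎

**Theorem 5.9** (Lower bound). *Let $\gamma>1$ and $\alpha<\gamma/(\gamma-1)$. There is $K_0=K_0(\gamma,\alpha)$ with the following property. If $r_1\ge K_0$ and $n_1\ge K_0r_1$, then for every linear sketch of size at most $\gamma D$ and every recovery rule, some tensor $\mathcal A$ satisfies*
$$
\mathbb P\{\|\mathcal A-\widehat{\mathcal A}\|_F^2>\alpha\operatorname{tail}(\mathcal A)^2\}\ge1/K_0 .
$$

*Proof.* Otherwise there is a sequence of methods whose worst-case failure probabilities tend to zero, while $\rho=r_1\to\infty$ and $n=n_1$ satisfies $n/\rho\to\infty$.

Restrict attention to tensors supported on the first $r_k$ coordinates of each mode $k\ge2$. These are $n\times p$ matrices with $p=D/\rho$, and $\operatorname{tail}(\mathcal A)$ is their distance from rank $\rho$. Projecting the output onto this subspace can only reduce the error. After adding rows and changing basis, we may assume that the restricted sketch $S$ has $m=\lfloor\gamma D\rfloor$ orthonormal rows.

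Draw the input as
$$a=Fh+\xi,\qquad F=G\otimes I_p,$$
where $G\in\mathbb R^{n\times\rho}$ and $\xi$ are standard Gaussian, $h\sim\mathcal N(0,\sigma^2I_D)$, and all three are independent. All $o(1)$ terms below are independent of $\sigma$. With probability $1-o(1)$,
$$
\operatorname{tail}(\mathcal A)^2\le\|\xi\|^2\le(1+o(1))np,\qquad F^TF\succeq(1-o(1))nI .
$$

Condition on $S$, $G$, $Sa$ and the randomness of the recovery rule, and put $X=SF$. The conditional covariance of $h$ is $\Sigma=(X^TX+\sigma^{-2}I)^{-1}$. The vector $(I-S^TS)\xi$ is independent of $h$ and of the observations. So $a$ is conditionally Gaussian, with a covariance $\Gamma$ satisfying
$$
\operatorname{tr}\Gamma=np-m+\operatorname{tr}\big((F^TF-X^TX)\Sigma\big)\ge np-m-D+\lambda_{\min}(F^TF)\operatorname{tr}\Sigma. \tag{5.7}
$$

Let $\mu\ge\operatorname{tr}\Gamma$ be the conditional mean of $\|a-\hat a\|^2$. Since $a-\hat a$ is conditionally Gaussian, the conditional second moment of $\|a-\hat a\|^2$ is at most $3\mu^2$. If this variable exceeds $t$ with conditional probability $\delta$, then Cauchy–Schwarz gives $\mu\le t+\sqrt{3\delta}\,\mu$.

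By the assumed guarantee and Markov's inequality, with probability $1-o(1)$ we can take $t=(\alpha+o(1))np$ and $\delta=o(1)$. Since $m+D=o(np)$, inequality (5.7) gives
$$
\operatorname{tr}\Sigma\le T:=(\alpha-1+o(1))p
$$
with probability $1-o(1)$.

These events decrease as $\sigma$ increases. Letting $\sigma\to\infty$ shows that, with probability $1-o(1)$, $X$ has full column rank and $\|X^\dagger\|_F^2\le T$. Fix a realization of $S$ for which this holds with probability $1-o(1)$ over $G$.

The $\rho$ columns of $G$ give independent, identically distributed blocks of $X$, and $\mathbb E\|X\|_F^2=\rho m$. Lemma 5.8, with $w\to1/\gamma$, yields
$$
(\alpha-1+o(1))\,Dm\ge(1-o(1))\frac{m^2}{\gamma(\gamma-1)} .
$$
Thus $\alpha-1\ge1/(\gamma-1)$, a contradiction. ∎

Theorems 5.7 and 5.9 match whenever the ranks are at least two, $d^2\sum_kn_kr_k=o(D)$, and $r_1$ and $n_1/r_1$ tend to infinity. To see this, let $\varepsilon\to0$ slowly enough that the factor sketches have size $o(D)$. In this regime, the smallest sketch that achieves a constant $\alpha>1$ with probability tending to one has size $(\frac\alpha{\alpha-1}+o(1))D$.

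## 6. Sketch selection for Kronecker least squares

If the factors are known in advance, the Gaussian vectors can be replaced by coordinate vectors sampled according to leverage scores. The sketch then reads individual entries. The algorithms of [12, 14] sample these entries independently, while we sample them on a forest.

**Theorem 6.1.** *Let $A=A_1\otimes\dots\otimes A_d$, where each $A_k\in\mathbb R^{n_k\times r_k}$ has full column rank. Given access to the entries of $c\in\mathbb R^N$ and $0<\varepsilon<1$, one can compute $\hat x$ such that*
$$
\mathbb E\|A\hat x-c\|^2\le(1+\varepsilon)\min_x\|Ax-c\|^2 .
$$
*The algorithm reads $O(dD(\log D+1/\varepsilon))$ entries of $c$, chosen independently of $c$. Its operation count is*
$$
O\Big(\sum_kn_kr_k^2+dD(\log D+1/\varepsilon)\sum_kr_k\Big).
$$

*Proof.* Zero rows of the $A_k$ can be discarded, since they add the same constant to every squared residual. Compute thin QR factorizations $A_k=Z_kR_k$. It suffices to solve the core problem and return $\hat x=(\bigotimes_k R_k^{-1})\hat g$.

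For the initial estimate we use volume sampling [11]. In mode $k$, choose a set $J$ of $r_k$ rows with probability $\det(Z_k[J,:])^2$. The sequential projection algorithm of [17] does this in $O(n_kr_k^2)$ operations. Put $L_ku=Z_k[J,:]^{-1}u_J$.

Let $Z'$ be $Z_k$ with its $i$th column replaced by $u$. Cramer's rule, the Cauchy–Binet formula and Hadamard's inequality give
$$\mathbb E(L_ku)_i^2\le\det(Z'^TZ')\le\|u\|^2.$$
Thus $L_kZ_k=I$ and $\mathbb EL_k^TL_k\preceq r_kI$. The estimate $g_0=(\bigotimes_k L_k)c$ reads $D$ entries and satisfies $\mathbb E\|g_0-g_*\|^2\le D\|e\|^2$.

For the refinement, let $\pi_i$ be the squared norm of row $i$ of $Z_k$, divided by $r_k$. At level $k$, let $y$ be $\pi_i^{-1/2}$ times the $i$th coordinate vector, with probability $\pi_i$. Then $\mathbb Eyy^T=I$ and $\|Z_k^Ty\|^2=r_k$, so Lemma 4.2(a) holds with $\kappa_k=r_k$.

Taking $s_k=r_k$ gives (5.1) again. Perform $\lceil\log_2D\rceil$ steps with $P=2d$ and one step with $P=\lceil3d/\varepsilon\rceil$. The result satisfies $\mathbb E\|\hat g-g_*\|^2\le\varepsilon\|e\|^2$.

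Each $z_v$ is a rescaled row of $Z_k$, whose index can be sampled in constant time from an alias table. By Lemma 4.1, a step reads $PD$ entries and costs $O(PD\sum_kr_k)$ operations. ∎

## 7. Conclusions

The exponential overhead of MLN comes from reusing the same test vectors across a Cartesian grid. Sharing them only along the paths of a forest preserves the mode-by-mode computation and removes this overhead. When the core dominates the storage, the resulting method attains the best possible relation between sketch size and error, including the leading constant.

Several questions remain. The sharp constant is asymptotic in $D$, the auxiliary parameters have not been optimized, and we report no numerical experiments. The least squares problem is well conditioned, but we have not carried out a floating point analysis like that of [4]. For small ranks, Theorem 5.7 contracts several modes at once, and we do not know whether the factor $D_+/D$ in Theorem 5.3 can be avoided using rank-one contractions alone.

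## References

1. T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff, and A. Zandieh, *Oblivious sketching of high-degree polynomial kernels*, SODA, 2020.
2. A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, *Matrix concentration inequalities and free probability*, Invent. Math., 234 (2023).
3. A. Bucci and B. Hashemi, *A sequential multilinear Nyström algorithm for streaming low-rank approximation of tensors in Tucker format*, Appl. Math. Lett., 159 (2025).
4. A. Bucci and L. Robol, *A multilinear Nyström algorithm for low-rank approximation of tensors in Tucker format*, SIAM J. Matrix Anal. Appl., 45 (2024).
5. C. F. Caiafa and A. Cichocki, *Stable, robust, and super fast reconstruction of tensors using multi-way projections*, IEEE Trans. Signal Process., 63 (2015).
6. P. Cazeaux, M.-S. Dupuy, and R. Figueroa Justiniano, *Linear-scaling tensor train sketching*, arXiv:2603.11009, 2026.
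7. K. L. Clarkson and D. P. Woodruff, *Numerical linear algebra in the streaming model*, STOC, 2009.
8. M. B. Cohen, S. Elder, C. Musco, C. Musco, and M. Persu, *Dimensionality reduction for k-means clustering and low rank approximation*, STOC, 2015.
9. K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, Handbook of the Geometry of Banach Spaces, Vol. I, 2001.
10. L. De Lathauwer, B. De Moor, and J. Vandewalle, *A multilinear singular value decomposition*, SIAM J. Matrix Anal. Appl., 21 (2000).
11. M. Dereziński and M. K. Warmuth, *Unbiased estimates for linear regression via volume sampling*, NeurIPS, 2017.
12. H. Diao, R. Jayaram, Z. Song, W. Sun, and D. P. Woodruff, *Optimal sketching for Kronecker product regression and low rank approximation*, NeurIPS, 2019.
13. E. N. Epperly and R. J. Webber, *Sharp analysis of sketched least squares and randomized low-rank approximation*, arXiv:2605.19096, 2026.
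14. M. Fahrbach, T. Fu, and M. Ghadiri, *Subquadratic Kronecker regression with applications to tensor decomposition*, NeurIPS, 2022.
15. N. Halko, P. G. Martinsson, and J. A. Tropp, *Finding structure with randomness*, SIAM Rev., 53 (2011).
16. C. Haselby, M. A. Iwen, D. Needell, E. Rebrova, and W. Swartworth, *Fast and low-memory compressive sensing algorithms for low Tucker-rank tensor approximation from streamed measurements*, arXiv:2308.13709, 2023.
17. J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág, *Determinantal processes and independence*, Probab. Surv., 3 (2006).
18. R. Jin, T. G. Kolda, and R. Ward, *Faster Johnson–Lindenstrauss transforms via Kronecker products*, Inf. Inference, 10 (2021).
19. D. Krieg, *Optimal Monte Carlo methods for $L^2$-approximation*, Constr. Approx., 49 (2019).
20. J. Mourtada, *Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices*, Ann. Statist., 50 (2022).
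21. Y. Nakatsukasa, *Fast and stable randomized low-rank matrix approximation*, arXiv:2009.11392, 2020.
22. R. I. Oliveira, *The lower tail of random quadratic forms with applications to ordinary least squares*, Probab. Theory Related Fields, 166 (2016).
23. L. Pastur and M. Shcherbina, *Eigenvalue Distribution of Large Random Matrices*, AMS, 2011.
24. Y. Sun, Y. Guo, C. Luo, J. Tropp, and M. Udell, *Low-rank Tucker approximation of a tensor from streaming data*, SIAM J. Math. Data Sci., 2 (2020).
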